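\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\T{\mathrm{\scriptstyle T}}
\def\RR{\mathbb{R}}
\def\cV{\mathcal{V}}
\def\cQ{\mathcal{Q}}
\def\F{\mathrm{F}}
\def\spn{\mathrm{sp}}
\def\He{\mathrm{He}}
\def\cov{\mathrm{cov}}

\begin{document}

\title{Radius-weighted inverse regression for exhaustive dimension reduction in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse regression recovers the whole central subspace only under a coverage condition on the unknown regression. With normal covariates this condition cannot be dropped: for every $k$ there is a smooth link for which statistical query algorithms need at least of order $s^k$ observations, where $s$ is the number of active covariates. We show that the obstruction disappears for multivariate $t$ covariates, and for all well-conditioned elliptical distributions whose radius remains continuously dispersed as the dimension $d$ grows. For such covariates, inverse moments of orders one and two, weighted by the radius and used sequentially, are exhaustive for every single-index regression and for every continuous multi-index regression with additive noise. Linear programs then find the structural dimension and estimate the central subspace at the minimax rate $(s\log d/n)^{1/2}$ once $n$ is a large multiple of $s^2\log d$. The link, noise distribution, scatter matrix and radial distribution are all unknown. We give matching lower bounds on the exponent of $s$, and determine how the sample size rises to $s^k$ as the degrees of freedom increase.
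\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of a response $y\in\RR$ and a covariate vector $x\in\RR^d$, with $d$ possibly much larger than $n$, and that
\begin{equation}\label{eq:ci}
y \perp\!\!\!\perp x \mid B^\T x
\end{equation}
for a $d\times K$ matrix $B$ with at most $s$ non-zero rows. The smallest subspace $\cV=\mathrm{span}(B)$ with this property is the central subspace (Cook, 1994). Sufficient dimension reduction seeks to estimate it without a model for the dependence of $y$ on $B^\T x$.

Inverse regression does so from the first two conditional moments of $x$ given $y$ (Li, 1991; Cook and Weisberg, 1991; Li, 1992; Li and Wang, 2007). It rests on assumptions of two kinds. The first kind concerns $x$ alone. The linearity condition holds for all $B$ exactly when $x$ is elliptical (Eaton, 1986), and second-order methods add a constant variance condition, for which one usually takes $x$ to be normal. The second kind is the coverage condition, which says that the moments span all of $\cV$. It restricts the unknown regression itself. Methods that avoid it typically smooth in $d$ dimensions (Xia, 2007) or require the density of $x$ (Yuan et al., 2023).

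In high dimensions, Tan et al.\ (2018) gave a convex formulation of sparse sliced inverse regression with error of order $s(\log d/n)^{1/2}$ when $n$ exceeds a multiple of $s^2\log d$. They noted that the formulation also applies to second-order methods, and asked for a consistent estimator of $K$. Later work obtained the minimax rate $(s\log d/n)^{1/2}$ (Lin et al., 2019; Tan et al., 2020) and selected $K$ (Zeng et al., 2024). All of these results assume coverage.

Work in learning theory shows that some such assumption is needed when $x$ is normal. Damian et al.\ (2024) constructed smooth links for which the first $k-1$ inverse moments carry no information, for any $k$. Statistical query algorithms then need about $d^{k/2}$ observations, or $s^k$ under sparsity (Chen et al., 2025), and Damian et al.\ (2025) developed the corresponding theory for $K>1$. Two moments are known to suffice for special links, such as polynomials and positively homogeneous Lipschitz functions (Chen and Meka, 2020; Diakonikolas et al., 2025). They also suffice after a generic perturbation of the model, by a linear change of the indices or a random shift (Damian et al., 2025; Cornacchia et al., 2025). These results do not provide one covariate distribution that works for all links.

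Closest to the present paper, Joshi et al.\ (2025) and Latourelle-Vigeant and Misiakiewicz (2026) treated spherically symmetric covariates. They expressed the complexity of a given model through its harmonic coefficients conditional on $y$ and $\|x\|$. Joshi et al.\ observed that for normal covariates the norm moves signal to the first two harmonics, with a strength that vanishes polynomially in $d$. We borrow from them the use of the radius.

In this paper, we show that when the radius does not concentrate, this signal stays bounded away from zero as $d$ grows, for every continuous link with additive noise and every $K$. For multivariate $t$ covariates, for example, the sample size $s^2\log d$ of Tan et al.\ (2018) suffices to estimate $K$ and the entire central subspace, in polynomial time and at the minimax rate. No coverage, constant variance or moment condition is needed. Without sparsity, a multiple of $d$ observations suffices. The normal distribution, usually regarded as the ideal case for inverse regression, is in this sense a hard case among elliptical distributions.

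\section{A Review on Elliptical Covariates and Inverse Moments}

\subsection{Elliptical covariates}

A centred elliptical vector with no atom at zero can be written as
\begin{equation}\label{eq:ell}
x=Rw,\qquad w=\Sigma^{1/2}\xi,
\end{equation}
where $\xi$ is uniform on the sphere of radius $d^{1/2}$, the radius $R>0$ is independent of $\xi$, and $\mathrm{tr}(\Sigma)=d$. Throughout, $d\ge3$, the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, and the law $\mu_d$ of $R$ converges weakly as $d\to\infty$ to a law $\mu$ on $(0,\infty)$. The main examples are the normal mixtures
\begin{equation}\label{eq:mix}
x=R_0\Sigma^{1/2}\xi_0,\qquad R_0\sim\mu,\quad \xi_0\sim N_d(0,I_d),
\end{equation}
with $R_0$ and $\xi_0$ independent. For these, $R=R_0\|\xi_0\|/d^{1/2}$.

\begin{definition}
The law $\mu$ is dispersed if its support has an accumulation point in $(0,\infty)$.
\end{definition}

Every law that is not purely atomic is dispersed. This covers the multivariate $t$ distribution with any fixed degrees of freedom, including the Cauchy, and the multivariate Laplace distribution. For the normal distribution, $\mu$ is a point mass.

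We normalize $B$ so that $B^\T\Sigma B=I_K$, and write $Q(\cdot\mid t)$ for the law of $y$ given $B^\T x=t$. The dimension $K$ is fixed but unknown. We always take $Q$ to be minimal: there is no proper subspace of $\RR^K$ such that $Q(\cdot\mid t)$ is almost everywhere a function of the projection of $t$ on that subspace.

\subsection{The order of a regression}

As $d\to\infty$, the triple $(y,R,B^\T w)$ converges in distribution to $(y,R,z)$, where
\begin{equation}\label{eq:lim}
(R,z)\sim\mu\otimes N_K(0,I_K),\qquad y\mid (R,z)\sim Q(\cdot\mid Rz).
\end{equation}
For a proper subspace $U$ of $\RR^K$, possibly $\{0\}$, let $z_U$ and $z_\perp$ be the projections of $z$ on $U$ and $U^\perp$. We think of $U$ as the directions found so far.

\begin{definition}
Under \eqref{eq:lim}, the subspace $U$ is $\ell$-blind if $E\{h(z_\perp)\mid y,R,z_U\}=E\{h(z_\perp)\}$ almost surely for every polynomial $h$ of degree at most $\ell$. The order $\ell^*(Q,\mu)$ is the least $\ell$ for which no proper subspace is $\ell$-blind.
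\end{definition}

This is the generative leap exponent of Damian et al.\ (2025), applied to the enlarged response $(y,R)$. For normal covariates, the coverage condition of sliced inverse regression implies $\ell^*=1$.

The heat equation explains why the radius lowers the order. Let $K=1$, let $F$ be bounded, and let $\He_i$ be the $i$th monic Hermite polynomial. If $\phi_v$ is the $N(0,v)$ density, then
\begin{equation}\label{eq:heat}
G_i(v)=v^{-i/2}E\{F(v^{1/2}z)\He_i(z)\}=\int F(t)(-\partial_t)^i\phi_v(t)\,dt
\quad\text{satisfies}\quad G_i'=G_{i+2}/2 .
\end{equation}
Hence the moments of orders one and two, known over a range of scales, determine those of all orders.

\section{Radius-Weighted Inverse Regression}

\subsection{Problem formulation}

The radius is not observed, but $\hat R=\|x\|/d^{1/2}$ estimates it with relative error of order $d^{-1/2}$, without an estimate of $\Sigma$. Put $\hat w=x/\hat R$. Suppose that $j$ directions have been found, and that they form the orthonormal columns of $A\in\RR^{d\times j}$. For a bounded function $\psi(y,r,a)$, ellipticity gives
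\[
E\{\psi(y,R,A^\T w)w\}=\Sigma\theta_\psi,\qquad
\cov\{\psi(y,R,A^\T w),ww^\T\}=\Sigma\Theta_\psi\Sigma+O(1/d),
\]
where $\theta_\psi$ and the columns of $\Theta_\psi$ lie in $\mathrm{span}(B,A)$; see Lemma~\ref{lem:pop}.

On a block of $N$ observations, let $\psi_i=\psi(y_i,\hat R_i,A^\T\hat w_i)$ have average $\bar\psi$, and define
\[
\hat\Sigma=\frac1N\sum_i\hat w_i\hat w_i^\T,\qquad
\hat m_\psi=\frac1N\sum_i\psi_i\hat w_i,\qquad
\hat M_\psi=\frac1N\sum_i(\psi_i-\bar\psi)\hat w_i\hat w_i^\T .
\]
We use the two linear programs
\begin{align}
&\underset{\Theta\in\RR^{d\times d}}{\text{minimize}}\ \|\Theta\|_1\quad\text{subject to }\|\hat\Sigma\Theta\hat\Sigma-\hat M_\psi\|_{\max}\le\rho,\label{eq:lp2}\\
&\underset{\theta\in\RR^{d}}{\text{minimize}}\ \|\theta\|_1\quad\text{subject to }\|\hat\Sigma\theta-m\|_{\infty}\le\rho,\label{eq:lp1}
\end{align}
in which the norms are entrywise. Problem \eqref{eq:lp1} is the Dantzig selector (Cand\`es and Tao, 2007), and \eqref{eq:lp2} is a matrix version of the kind used by Zhao et al.\ (2014). If a program is infeasible or its block is empty, we take its solution to be zero.

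\subsection{A sequential algorithm}

Let $J=\lfloor(\log d)^{1/2}\rfloor$. For $a\in\RR^j$, let $\Psi_j$ consist of the real and imaginary parts of
\[
(1+\|\omega\|)^{-1}\exp\{\mathrm{i}\,(y,\log r,a^\T)\,\omega\},\qquad \omega\in J^{-1}\mathbb{Z}^{j+2},\quad\|\omega\|\le J .
\]
Each round of the algorithm adds one direction. Conditioning on earlier directions follows Chen and Meka (2020) and Damian et al.\ (2025). The refinement of a matrix estimate by a vector regression follows Gao et al.\ (2017).

\medskip\noindent\textbf{Algorithm 1.} Radius-weighted inverse regression.
\begin{enumerate}
\item Take as input $s$, $\rho$ and a threshold $\tau$. Split the sample into disjoint blocks, the $b$th of size $\lfloor 2^{-b}n\rfloor$. Start with $A$ empty.
\item For $j=0,\ldots,J$, put $P=I_d-AA^\T$ and do the following.
\begin{enumerate}
\item On block $2j+1$, for each $\psi\in\Psi_j$, compute a solution $\hat\Theta_\psi$ of \eqref{eq:lp2} and a leading unit right singular vector $u_\psi$ of $P\hat\Theta_\psi$.
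\item On block $2j+2$, for each $\psi\in\Psi_j$, solve \eqref{eq:lp1} with $m=\hat m_\psi$ and with $m=\hat M_\psi u_\psi$. Let $\hat\theta$ be the solution with the largest $\|P\hat\theta\|$.
\item If $\|P\hat\theta\|\le\tau$, go to Step 3. Otherwise form $\tilde\theta$ from $\hat\theta$ by keeping the entries in the non-zero rows of $A$ and the $s$ other entries of largest magnitude. Append $P\tilde\theta/\|P\tilde\theta\|$ to $A$, or go to Step 3 if $P\tilde\theta=0$.
\end{enumerate}
\item Return $\hat\cV=\mathrm{span}(A)$ and $\hat K=\dim(\hat\cV)$.
\end{enumerate}

For large $d$ we have $|\Psi_j|\le2(2J^2+1)^{J+2}\le d$, so the algorithm runs in polynomial time. The tuning parameters in Theorem~\ref{thm:est} require only upper bounds on $s$, $\kappa$ and $K$.

\section{Theoretical Results}

We first study the population problem. For a proper subspace $U$, let $e$ be uniform on the unit sphere of $U^\perp$. For $a\in U$ and $\varrho>0$, define the spherical moments
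\begin{gather*}
S_0(a,\varrho)=E\{Q(\cdot\mid a+\varrho e)\},\qquad S_1(a,\varrho)=E\{e\,Q(\cdot\mid a+\varrho e)\},\\
S_2(a,\varrho)=E[\{ee^\T-E(ee^\T)\}\,Q(\cdot\mid a+\varrho e)].
\end{gather*}
Their entries are signed measures on the response space.

\begin{definition}
The regression $Q$ is rigid if $t\mapsto Q(\cdot\mid t)$ is weakly continuous and, for every $t_0$ and every bounded random vector $T$, the identity $E\{Q(\cdot\mid T)\}=Q(\cdot\mid t_0)$ implies that $Q(\cdot\mid T)=Q(\cdot\mid t_0)$ almost surely.
\end{definition}

The model
\begin{equation}\label{eq:add}
y=f(B^\T x)+\epsilon,\qquad \epsilon\perp\!\!\!\perp x,
\end{equation}
is rigid for every continuous $f$ and every noise distribution. Indeed, the characteristic function of $\epsilon$ does not vanish near zero, so that of $f(T)-f(t_0)$ equals one there, and $f(T)=f(t_0)$ almost surely. Poisson regression with a continuous mean is rigid, as is binomial regression with a continuous mean and at least two trials: equating the first two factorial moments shows that the mean at $T$ has variance zero.

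\begin{theorem}\label{thm:pop}
Let $\mu$ be dispersed.
\begin{enumerate}
\item[(a)] For every law $\mu'$ on $(0,\infty)$, $\ell^*(Q,\mu)\le\ell^*(Q,\mu')$.
\item[(b)] A proper subspace $U$ is $1$-blind if and only if $S_1=0$ almost everywhere. It is $2$-blind if and only if, in addition, $S_2=0$ almost everywhere and $S_0(a,\varrho)$ is almost everywhere a function of $a$ alone.
\item[(c)] If $K=1$, then $\ell^*(Q,\mu)=2$ when $Q(\cdot\mid t)=Q(\cdot\mid -t)$ for almost all $t$, and $\ell^*(Q,\mu)=1$ otherwise.
\item[(d)] If $Q$ is rigid, then $\ell^*(Q,\mu)\le2$, whatever the value of $K$.
\end{enumerate}
\end{theorem}

We turn to estimation. Write $P_\cV$ for the orthogonal projection on $\cV$, and let $D(\cV,\hat\cV)=\|P_\cV-P_{\hat\cV}\|_\F$. Call a family $\cQ$ of regressions on $\RR^K$ compact if every sequence in it has a subsequence along which $Q(\cdot\mid t)$ converges weakly, for almost every $t$, to $Q_\infty(\cdot\mid t)$ with $Q_\infty\in\cQ$.

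A single regression is a compact family. By the Arzel\`a--Ascoli theorem, so is the family \eqref{eq:add} with a fixed noise distribution in which $f$ is $L$-Lipschitz, $|f(0)|\le L$, and $E[\{f(z+v)-f(z)\}^2]\ge\lambda>0$ for all unit vectors $v$. The last condition says only that every direction affects $f$.

\begin{theorem}\label{thm:est}
Let $\ell\in\{1,2\}$, and let $\cQ$ be a compact family with $\ell^*(Q,\mu)\le\ell$ for all $Q\in\cQ$. Let $C_1$ exceed a constant that depends only on $K$ and $\kappa$. There are constants $C_2$ and $C_3$, depending only on $C_1$, $\kappa$, $\cQ$ and the sequence $(\mu_d)$, with the following property. Suppose that either
\begin{enumerate}
\item[(i)] $C_2s^\ell\log d\le n\le d$, $\ \rho=C_1(\log d/n)^{1/2}$ and $\varepsilon_n=(s\log d/n)^{1/2}$; or
\item[(ii)] $s=d$, $\ C_2d\le n\le d^2$, $\ \rho=0$ and $\varepsilon_n=(d/n)^{1/2}$.
\end{enumerate}
Then, for all $Q\in\cQ$, $\Sigma$ and $B$, Algorithm 1 with $\tau=\varepsilon_n^{1/2}$ satisfies
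\[
\hat K=K,\qquad D(\cV,\hat\cV)\le C_3\varepsilon_n
\]
with probability at least $1-1/d$.
\end{theorem}

Combining the two theorems gives our main conclusion.

\begin{corollary}\label{cor}
Let $\mu$ be dispersed. The conclusion of Theorem~\ref{thm:est} holds with $\ell=2$ for every model \eqref{eq:add} with a continuous link, and for every regression with $K=1$. It holds with $\ell=1$ for every regression with $K=1$ that is not symmetric in the index.
\end{corollary}

\begin{remark}
The rate in (i) is optimal even when the link is known. Let $f$ be Lipschitz, $\epsilon\sim N(0,1)$, $\Sigma=I_d$, $\sup_dE(R^2)<\infty$ and $2K\le s\le d^{1/2}$. Take the columns of $B$ to be the first $K$ coordinate vectors, and replace the first, $b_1$, by $(1-\delta^2)^{1/2}b_1+\delta v$. Let $v$ range over $\exp(cs\log d)$ unit vectors at mutual distance at least $c$, each with $s-K$ non-zero entries among the remaining coordinates (Massart, 2007, Lemma 4.10). The resulting subspaces are at distance at least a multiple of $\delta$, and the Kullback--Leibler divergences between the samples are $O(n\delta^2)$. Fano's inequality, with $\delta$ a small multiple of $\varepsilon_n$, gives the claim.
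\end{remark}

\section{Computational Lower Bounds}

We now show that neither the exponent nor the hypotheses of Corollary~\ref{cor} can be discarded, using the statistical query model of Feldman et al.\ (2017). An algorithm with sample size $n$ adaptively submits functions $\varphi(y,x)$ with values in $[0,1]$. For each, it receives a number within $\max[1/n,\{p(1-p)/n\}^{1/2}]$ of $p=E\{\varphi(y,x)\}$.

Fix a positive integer $\alpha$, and let $x$ follow \eqref{eq:mix} with $\Sigma=I_d$. We call $n$ insufficient if there are a distribution on matrices $B$ with at most $s$ non-zero rows, and a rule for giving admissible answers, under which every algorithm making at most $d^\alpha$ queries has $D(\cV,\hat\cV)\ge1/2$ with probability at least $1-1/d$. The algorithm may know $Q$ and $\mu$.

We consider regressions for which $Q(\cdot\mid t)$ has a positive density $p_t$, with respect to Lebesgue or counting measure, such that
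\begin{equation}\label{eq:chi}
\chi=\sup_{t,t'}\int p_t(y)^2/p_{t'}(y)\,dy<\infty .
\end{equation}
This holds in \eqref{eq:add} when $f$ is bounded and $\epsilon$ is normal.

\begin{theorem}\label{thm:low}
Let $k$ be a positive integer.
\begin{enumerate}
\item[(a)] If \eqref{eq:chi} holds and $\ell^*(Q,\mu)\ge k$, there is a constant $c>0$ such that $n$ is insufficient whenever $n\le cs^k$ and $s\le d^{1/2}/2$.
\item[(b)] If $\mu$ has finite support, there is a non-constant, compactly supported, infinitely differentiable $f:\RR\to[0,1]$ for which model \eqref{eq:add} has $\ell^*(Q,\mu)>k$.
\item[(c)] There is a smooth binary regression with $K=2$ that satisfies \eqref{eq:chi} and has $\ell^*(Q,\mu)\ge k$ for every $\mu$.
\end{enumerate}
\end{theorem}

By (a), symmetric links require of order $s^2$ observations, so the exponent in Corollary~\ref{cor} is optimal in this model. By (a) and (b), no fixed power of $s$ suffices for normal or contaminated normal covariates. When $\mu$ is a point mass, (b) is due to Damian et al.\ (2024), and for $K=1$ a bound of type (a) is in Chen et al.\ (2025). A law supported in a compact subset of $(0,\infty)$ is either dispersed or finitely supported, so for such laws the dichotomy is exact. Part (c) shows that rigidity in Theorem~\ref{thm:pop}(d) cannot be replaced by smoothness.

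\section{An Extension to Nearly Normal Covariates}

The constant $C_2$ must deteriorate as the covariates approach normality. We determine how for the $t$ distribution with $\nu$ degrees of freedom, which is \eqref{eq:mix} with $R_0^2\sim\nu/\chi^2_\nu$.

Consider \eqref{eq:add} with $K=1$, standard normal noise, and a bounded $f$ that is not almost everywhere constant. Let $k_1$ and $k_2$ be the smallest odd and the smallest even positive integer $i$ for which $E\{\He_i(z)\mid f(z)+\epsilon\}$ is not almost surely zero. At least one is finite, because the Hermite polynomials are complete. Define
\[
n^*=\min_{\ell\in\{1,2\}:\,k_\ell<\infty}\ s^\ell\,\nu^{(k_\ell-\ell)/2}.
\]

\begin{theorem}\label{thm:t}
There are positive constants $\nu_0,c,C_4,C_5$, depending only on $f$, $\kappa$ and $\alpha$, such that the following hold for $\nu_0\le\nu\le s^2$.
\begin{enumerate}
\item[(a)] If $C_4n^*\log d\le n\le d/\nu$, then a polynomial-time estimator, which uses $f$ and $\nu$ but not $\Sigma$, has $D(\cV,\hat\cV)\le C_5(n^*\log d/n)^{1/2}$ with probability at least $1-1/d$.
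\item[(b)] If $n\le cn^*$ and $s\le d^{1/2}/2$, then $n$ is insufficient.
\end{enumerate}
\end{theorem}

Thus $n^*$ is the required sample size, up to a factor $\log d$. It is of order $s$ or $s^2$ for fixed $\nu$, and reaches the normal-theory value $s^{\min(k_1,k_2)}$ at $\nu=s^2$.

\section{Discussion}

When the radius is dispersed, exhaustiveness of the first two inverse moments follows from the distribution of the covariates and need not be assumed of the link. Variation in the radius, often treated as a nuisance to be trimmed or weighted away, is the source of this property.

The results have limitations. The constants in Theorem~\ref{thm:est} come from a compactness argument and are not explicit, and Theorem~\ref{thm:t} shows that they can be large. We have taken $K$ fixed and the centre of $x$ known, and we have not studied the algorithm numerically. The computational lower bounds concern statistical query algorithms only. We leave open the case of radial laws with infinitely many atoms that accumulate only at zero or infinity.

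\appendix

\section{Proof of Theorem~\ref{thm:pop}}

Fix a proper subspace $U$ and let $q=\dim(U^\perp)$. Let $g$ range over the functions $\cos(\omega y)$ and $\sin(\omega y)$ with $\omega$ rational. This countable class determines finite signed measures. Put $F(t)=\int g(y)Q(dy\mid t)$. For a polynomial $h$ on $U^\perp$ with $E\{h(z_\perp)\}=0$, define
\[
\Phi(a,r)=E\{F(a+rz_\perp)h(z_\perp)\}=(2\pi)^{-q/2}r^{-q}\int_{U^\perp}F(a+b)h(b/r)e^{-\|b\|^2/(2r^2)}\,db .
\]
Then $E\{g(y)h(z_\perp)\mid R,z_U\}=\Phi(Rz_U,R)$, and $Rz_U$ has a positive density on $U$ given $R$. By Fubini's theorem, $U$ is $\ell$-blind if and only if, for almost every $a$, all $g$ and all centred $h$ of degree at most $\ell$, we have $\Phi(a,r)=0$ for $\mu$-almost every $r$.

Since $F$ is bounded, the integral defines a holomorphic function of $r$ on the sector $|\arg r|<\pi/4$. If it vanishes $\mu$-almost everywhere, then it vanishes on the support of $\mu$, and hence identically. So $U$ is $\ell$-blind if and only if
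\begin{equation}\label{eq:allr}
\Phi(a,r)=0\quad\text{for all } r>0,
\end{equation}
for almost every $a$ and all such $g$ and $h$. Condition \eqref{eq:allr} implies blindness under any law $\mu'$, which proves (a).

The centred polynomials of degree at most two are spanned by the linear forms, the traceless quadratic forms, and $\|b\|^2-q$. If $h$ is of one of the first two types and has degree $i$, polar coordinates give
\[
\Phi(a,r)=c_q\,r^{-q-i}\int_0^\infty E\{F(a+\varrho e)h(e)\}\,\varrho^{q+i-1}e^{-\varrho^2/(2r^2)}\,d\varrho,\qquad c_q>0 .
\]
The integral is a Laplace transform in the variable $\varrho^2$. Hence \eqref{eq:allr} holds if and only if $E\{F(a+\varrho e)h(e)\}=0$ for almost every $\varrho$. These are the conditions on $S_1$ and $S_2$.

For $h(b)=\|b\|^2-q$, differentiating the normal density gives $\Phi(a,r)=r\,\partial_rE\{F(a+rz_\perp)\}$. So \eqref{eq:allr} holds if and only if $E\{F(a+rz_\perp)\}$ equals a constant $c(a)$. Apply the Laplace transform argument to $F-c(a)$ with $i=0$. The condition becomes $E\{F(a+\varrho e)\}=c(a)$ for almost every $\varrho$, which proves (b).

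If $K=1$, the only proper subspace is $\{0\}$, and $e=\pm1$. The condition $S_1=0$ says that $Q(\cdot\mid\varrho)=Q(\cdot\mid-\varrho)$ almost everywhere. If $S_0$ is also constant, then $Q$ is constant, contrary to minimality. This proves (c).

Finally, suppose that $Q$ is rigid and that $U$ is $2$-blind. The function $E\{F(a+\varrho e)\}$ is continuous in $(a,\varrho)$, so by (b) it does not depend on $\varrho$ for any $a$. Letting $\varrho\to0$ gives
\[
E\{Q(\cdot\mid a+\varrho e)\}=Q(\cdot\mid a)\qquad(a\in U,\ \varrho>0).
\]
By rigidity and continuity, $Q(\cdot\mid a+b)=Q(\cdot\mid a)$ for all $b\in U^\perp$. This contradicts minimality and proves (d). \qed

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

We state three lemmas, which are proved in Appendix~\ref{app:lem}. Call $\psi(y,r,a)$ an $H$-weight, where $H\ge1$, if $|\psi|\le1$ and $\psi$ is $H$-Lipschitz in $(\log r,a)$. Every member of $\Psi_j$ is a $1$-weight. The spectral norm is written $\|\cdot\|_\spn$.

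Let $A$ be non-random, with $j\le K$ columns and $\|A\|_\spn\le1$. Choose a basis $W$ of $\mathrm{span}(B,A)$ with $W^\T\Sigma W=I$ whose first $K$ columns are those of $B$. Put $\zeta=W^\T w$ and $\psi^0=\psi(y,R,A^\T w)$, and define
\[
\theta_\psi=W E(\psi^0\zeta),\qquad\Theta_\psi=W\cov(\psi^0,\zeta\zeta^\T)W^\T .
\]
In Step 2(b), we call $\theta_\psi$ the target of the program with $m=\hat m_\psi$, and $\Theta_\psi\Sigma u_\psi$ the target of the program with $m=\hat M_\psi u_\psi$.

\begin{lemma}\label{lem:pop}
There is $C=C(K,\kappa)$ such that, for every $H$-weight, $\|\theta_\psi\|+\|\Theta_\psi\|_\F\le C$ and
\begin{gather}
E(\psi^0w)=\Sigma\theta_\psi,\qquad\|\cov(\psi^0,ww^\T)-\Sigma\Theta_\psi\Sigma\|_\spn\le C/d,\label{eq:mom}\\
\|(I_d-P_\cV)\theta_\psi\|+\|(I_d-P_\cV)\Theta_\psi\|_\spn\le C\{H\|(I_d-P_\cV)A\|_\F+1/d\}.\label{eq:near}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:err}
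Let $A$ have at most $Ks$ non-zero rows. Run Steps 2(a) and 2(b) of a round $j\le K$ with at most $d$ different $H$-weights. There is $C=C(K,\kappa,C_1)$ such that each of the following holds with probability at least $1-d^{-2}$.
\begin{enumerate}
\item[(i)] If $Cs\log d\le n\le d/H^2$ and $\rho=C_1(\log d/n)^{1/2}$, every solution in Step 2(b) is within $C(s\log d/n)^{1/2}$ of its target. If also $n\ge Cs^2\log d$, then $\|\hat\Theta_\psi-\Theta_\psi\|_\spn\le Cs(\log d/n)^{1/2}$ for all $\psi$.
\item[(ii)] If $H=1$, $Cd\le n\le d^2$ and $\rho=0$, both errors are at most $C(d/n)^{1/2}$.
\end{enumerate}
\end{lemma}

The last lemma turns the qualitative condition on $\ell^*$ into a signal that is free of the dimension.

\begin{lemma}\label{lem:sig}
Under the assumptions of Theorem~\ref{thm:est}, there is $\delta>0$, depending only on $\kappa$, $\cQ$ and $(\mu_d)$, with the following property. Suppose that $d\ge1/\delta$ and that $A$ has $j<K$ orthonormal columns with $\|(I_d-P_\cV)A\|_\F\le\delta$. Put $P=I_d-AA^\T$. Then for some $\psi\in\Psi_j$, either $\|P\theta_\psi\|\ge\delta$, or $\ell=2$ and $\|P\Theta_\psi\|_\spn\ge\delta$.
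\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We first record that
\begin{equation}\label{eq:power}
\|P\Theta_\psi\|_\spn\ge\delta,\quad\|\hat\Theta_\psi-\Theta_\psi\|_\spn\le\frac{\delta}{4\kappa^2}
\quad\Longrightarrow\quad\|P\Theta_\psi\Sigma u_\psi\|\ge\frac{\delta}{2\kappa}.
\end{equation}
To see this, let $v$ be a unit vector with $v^\T P\hat\Theta_\psi=\sigma u_\psi^\T$, where $\sigma\ge3\delta/4$ is the leading singular value. Then $v^\T P\Theta_\psi\Sigma u_\psi\ge\sigma u_\psi^\T\Sigma u_\psi-\delta/(4\kappa)\ge\delta/(2\kappa)$.

Below, the constants $C$ and $c_j$ do not depend on $C_2$. Taking $C_2$ large makes $\varepsilon_n$ and $1/d$ as small as needed, and ensures that $J\ge K$. When $\ell=2$, it also makes the matrix error in Lemma~\ref{lem:err} smaller than $\delta/(4\kappa^2)$. In both settings, $1/d\le\varepsilon_n$.

We show by induction on $j\le K$ that, outside an event of probability $jd^{-2}$, round $j$ is reached with a matrix $A$ that has $j$ orthonormal columns, has at most $js$ non-zero rows, and satisfies $\|(I_d-P_\cV)A\|_\F\le c_j\varepsilon_n$. This is trivial for $j=0$. Assume it for $j$, condition on the earlier blocks, and work on the event of Lemma~\ref{lem:err}. By Lemma~\ref{lem:pop}, every solution $\hat\theta$ in Step 2(b) satisfies
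\begin{equation}\label{eq:sol}
\|\hat\theta\|\le C,\qquad\|(I_d-P_\cV)\hat\theta\|\le C(1+c_j)\varepsilon_n .
\end{equation}

Suppose that $j<K$. By Lemma~\ref{lem:sig} and \eqref{eq:power}, some target $\theta$ has $\|P\theta\|\ge\delta/(2\kappa)$. The selected solution therefore has $\|P\hat\theta\|\ge\delta/(2\kappa)-C\varepsilon_n>\tau$. Its own target has at most $s$ non-zero entries outside the non-zero rows of $A$, and $\tilde\theta$ is the closest such vector to $\hat\theta$. Hence $\|\tilde\theta-\hat\theta\|\le C\varepsilon_n$ and $\|P\tilde\theta\|\ge\delta/(4\kappa)$. Moreover,
\[
\|(I_d-P_\cV)P\tilde\theta\|\le\|(I_d-P_\cV)\tilde\theta\|+\|(I_d-P_\cV)A\|_\F\|\tilde\theta\|\le C(1+c_j)\varepsilon_n .
\]
The claim follows for $j+1$, with $c_{j+1}=c_j+4\kappa C(1+c_j)/\delta$.

In round $K$, we have $\|AA^\T-P_\cV\|_\F=2^{1/2}\|(I_d-P_\cV)A\|_\F\le2^{1/2}c_K\varepsilon_n$. With \eqref{eq:sol}, this gives $\|P\hat\theta\|\le C(1+c_K)\varepsilon_n\le\tau$, so the algorithm stops. The total failure probability is at most $(K+1)d^{-2}\le1/d$.
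\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:est}}\label{app:lem}

We use three standard facts (Vershynin, 2018, Chapters 2, 4 and 5). A $1$-Lipschitz function of $\xi$, once centred, has sub-Gaussian norm bounded by an absolute constant. An average of $N$ independent variables with bounded sub-exponential norms is within $C(t/N)^{1/2}$ of its mean with probability at least $1-2e^{-t}$, for $t\le N$. The unit sphere of $\RR^k$ has a $1/4$-net of at most $9^k$ points, and the spectral norm of a matrix is at most twice the maximum of its bilinear form on the net.

\subsection{Proof of Lemma~\ref{lem:pop}}

Let $k\le2K$ be the number of columns of $W$. The matrix $O=\Sigma^{1/2}W$ has orthonormal columns, and $\zeta=O^\T\xi$. The norm bounds follow from $\|W\|_\spn\le\kappa^{1/2}$ and $E(\zeta\zeta^\T)=I_k$.

The variable $\psi^0$ is a function of $(y,R,\zeta)$. Given this triple, $\xi-O\zeta$ is uniform on a sphere of squared radius $d-\|\zeta\|^2$ in the orthogonal complement of $O$. Hence $E(\psi^0\xi)=OE(\psi^0\zeta)$ and
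\[
\cov(\psi^0,\xi\xi^\T)=O\cov(\psi^0,\zeta\zeta^\T)O^\T-\frac{\cov(\psi^0,\|\zeta\|^2)}{d-k}(I_d-OO^\T),
\]
where the last term is absent if $k=d$. Multiplying by $\Sigma^{1/2}$ gives \eqref{eq:mom}.

Now replace $A$ by $P_\cV A$. The new $\theta_\psi$ and the columns of the new $\Theta_\psi$ lie in $\cV$. The variable $\psi^0$ changes by at most $H\kappa^{1/2}\|(I_d-P_\cV)A\|_\F$ in $L^2$. By the Cauchy--Schwarz inequality, the two moments in \eqref{eq:mom} change by at most a constant multiple of this amount, in Euclidean and spectral norm respectively. Multiplying by $\Sigma^{-1}$ gives \eqref{eq:near}. \qed

\subsection{Proof of Lemma~\ref{lem:err}}

Put $\eta=\|w\|/d^{1/2}$, so that $\hat R=R\eta$ and $\hat w=w/\eta$. We have $\kappa^{-1/2}\le\eta\le\kappa^{1/2}$ and $E(\eta^2)=1$, and $\eta$ is a $(\kappa/d)^{1/2}$-Lipschitz function of $\xi$. Thus $E\{(\eta-1)^2\}\le C/d$. For a unit vector $v$,
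\[
|v^\T\hat w-v^\T w|\le C|\eta-1||v^\T w|,\qquad
|\psi(y,\hat R,A^\T\hat w)-\psi^0|\le CH|\eta-1|(1+\|A^\T w\|),
\]
and $v^\T\hat w$ is sub-Gaussian because $|v^\T\hat w|\le\kappa^{1/2}|v^\T w|$.

Fix unit vectors $v_1,v_2$, and consider the block averages of
\[
\psi_i,\qquad\psi_iv_1^\T\hat w_i,\qquad(v_1^\T\hat w_i)(v_2^\T\hat w_i),\qquad\psi_i(v_1^\T\hat w_i)(v_2^\T\hat w_i).
\]
The summands are sub-exponential. By the Cauchy--Schwarz inequality, their means change by at most $CHd^{-1/2}$ when $(\hat R,\hat w)$ is replaced by $(R,w)$. Each block used has $N\ge4^{-K-2}n$ observations. By \eqref{eq:mom}, for $t\le N$ and with probability at least $1-8e^{-t}$,
\begin{multline}\label{eq:dev}
|v_1^\T(\hat\Sigma-\Sigma)v_2|+|v_1^\T(\hat m_\psi-\Sigma\theta_\psi)|+|v_1^\T(\hat M_\psi-\Sigma\Theta_\psi\Sigma)v_2|\\
\le C\{(t/n)^{1/2}+Hd^{-1/2}\},
\end{multline}
where $C=C(K,\kappa)$. On the second block we condition on the first, so that $u_\psi$ is fixed.

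Consider (i), where $Hd^{-1/2}\le n^{-1/2}$. Apply \eqref{eq:dev} with $t=7\log d$. Let $v_1$ be a coordinate vector, and let $v_2$ be a coordinate vector, a normalized target, a vector $u_\psi$, or one of the at most $2K$ eigenvectors of $\Theta_\psi$ with non-zero eigenvalue. Counting the weights, there are $O(d^3)$ choices. Expanding $\Theta_\psi$ in its eigenvectors, we obtain
\[
\|\hat\Sigma\Theta_\psi\hat\Sigma-\hat M_\psi\|_{\max}\le C(\log d/n)^{1/2},\qquad\|\hat\Sigma\theta-m\|_\infty\le C(\log d/n)^{1/2}
\]
for every $\psi$ and every $m$ with target $\theta$. So $\Theta_\psi$ and the targets are feasible when $C_1\ge C$.

Next apply \eqref{eq:dev} on nets of the $k$-dimensional coordinate subspaces, with $t=k\log(81d)+4\log d$. If $n$ is a large multiple of $k\log d$, all $k\times k$ principal submatrices of $\hat\Sigma$ have eigenvalues in $[(2\kappa)^{-1},2\kappa]$. A matrix with $k$ non-zero entries has at most $k$ non-zero rows and columns. Hence, with $\kappa_1=4\kappa^2$, both $\Gamma=\hat\Sigma$ and $\Gamma=\hat\Sigma\otimes\hat\Sigma$ satisfy $\Gamma_{ii}\le\kappa_1$, and $v^\T\Gamma v\ge\|v\|^2/\kappa_1$ for all $v$ with at most $k$ non-zero entries.

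We pass to a general vector $\Delta\ne0$ by Maurey's argument, as in Oliveira (2016). Draw a coordinate $i$ with probability $|\Delta_i|/\|\Delta\|_1$, and form the vector whose only non-zero entry is $\mathrm{sign}(\Delta_i)\|\Delta\|_1$ in position $i$. Let $V$ be the average of $k$ independent copies. Then $E(V)=\Delta$, so
\begin{equation}\label{eq:re}
\|\Delta\|^2/\kappa_1\le E(\|V\|^2)/\kappa_1\le E(V^\T\Gamma V)\le\Delta^\T\Gamma\Delta+\kappa_1\|\Delta\|_1^2/k .
\end{equation}

After vectorization, \eqref{eq:lp2} has the form \eqref{eq:lp1} with $\hat\Sigma\otimes\hat\Sigma$ in place of $\hat\Sigma$. In either program, let $\Delta$ be the difference between a solution and a feasible point with at most $s_1$ non-zero entries. Minimality of the $\ell_1$ norm gives $\|\Delta\|_1\le2s_1^{1/2}\|\Delta\|$, and feasibility gives $\Delta^\T\Gamma\Delta\le2\rho\|\Delta\|_1$. With $k=\lceil8\kappa_1^2s_1\rceil$, inequality \eqref{eq:re} yields
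\[
\|\Delta\|\le8\kappa_1\rho s_1^{1/2}.
\]
Taking $s_1=(K+1)s$ for the targets and $s_1=(K+1)^2s^2$ for $\Theta_\psi$ proves (i). The failure probabilities sum to $O(d^{-4})$, which is below $d^{-2}$ since $d\ge n$ is large.

For (ii), apply \eqref{eq:dev} on a net of the whole sphere with $t=5d+5\log d$. Since $d^{-1/2}\le(d/n)^{1/2}$, the errors in $\hat\Sigma$, $\hat m_\psi$ and $\hat M_\psi$ are at most $C(d/n)^{1/2}$ in spectral norm. In particular, $\|\hat\Sigma^{-1}\|_\spn\le2\kappa$. The solutions are $\hat\Sigma^{-1}\hat M_\psi\hat\Sigma^{-1}$ and $\hat\Sigma^{-1}m$, and the bounds follow. \qed

\subsection{Proof of Lemma~\ref{lem:sig}}

Suppose that the lemma fails. Then there is a sequence of instances along which $d\to\infty$, $(I_d-P_\cV)A\to0$ and $\max_\psi\|P\theta_\psi\|\to0$, and also $\max_\psi\|P\Theta_\psi\|_\spn\to0$ if $\ell=2$. Write $P_\cV A=BL$, where $L=B^\T\Sigma P_\cV A$ is a bounded $K\times j$ matrix. Along a subsequence, $j$ is fixed, $L\to L_\infty$, and $Q$ converges to some $Q_\infty\in\cQ$. The column space $U$ of $L_\infty$ is a proper subspace of $\RR^K$. We show that it is $\ell$-blind for $(Q_\infty,\mu)$, which is a contradiction.

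Put $z=B^\T w$. Let $v\in U^\perp$ be a unit vector, and set $b=\Sigma Bv$. Then $b$ is bounded and $A^\T b=L^\T v+o(1)\to0$, so $b-Pb\to0$. Since $W^\T b=(v^\T,0)^\T$, it follows that, uniformly over $\psi\in\Psi_j$,
\begin{equation}\label{eq:zero}
E(\psi^0v^\T z)=b^\T\theta_\psi\to0,\qquad E[\psi^0\{(v^\T z)^2-1\}]=b^\T\Theta_\psi b\to0,
\end{equation}
the second limit being asserted only when $\ell=2$.

We claim that $(y,R,z)$ converges in distribution to \eqref{eq:lim} with regression $Q_\infty$. The density $\phi^{(d)}$ of $z$ is that of $K$ coordinates of $\xi$, and it converges in $L^1$ to the standard normal density $\phi$. Let $g$ and $h$ be bounded and continuous, and put $F_d(t)=\int g(y)Q(dy\mid t)$. Then $F_d$ converges boundedly and almost everywhere to the corresponding function $F_\infty$. If $r_d\to r>0$, then
\[
\int F_d(r_dz)h(r_d,z)\phi^{(d)}(z)\,dz\to\int F_\infty(rz)h(r,z)\phi(z)\,dz .
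\]
This follows on replacing $\phi^{(d)}$ by $\phi$, substituting $t=r_dz$, and using dominated convergence. Realizing $\mu_d\to\mu$ by almost surely convergent radii proves the claim.

Also $A^\T w-L_\infty^\T z\to0$ in $L^2$, and $z$ has uniformly bounded fourth moments. Since $J\to\infty$, every $\omega\in\RR^{j+2}$ is a limit of frequencies used in $\Psi_j$. Passing to the limit in \eqref{eq:zero} gives, under \eqref{eq:lim},
\[
E[\exp\{\mathrm{i}\,(y,\log R,z^\T L_\infty)\,\omega\}\,\He_i(v^\T z)]=0\qquad(1\le i\le\ell)
\]
for all $\omega$. By uniqueness of the Fourier transform, $E\{\He_i(v^\T z)\mid y,R,z_U\}=0$. As $v$ varies, these polynomials span the centred polynomials of degree at most $\ell$ on $U^\perp$. Hence $U$ is $\ell$-blind. \qed

\section{Proof of Theorem~\ref{thm:low}}

\subsection{Proof of part (a)}\label{app:sq}

We use the pairwise correlation method of Feldman et al.\ (2017) and Diakonikolas et al.\ (2017). Increase $\alpha$ if necessary so that $\alpha\ge k$, and put $l=4\alpha+2$ and $s'=\lfloor s/K\rfloor$. Since $1\le n\le cs^k$, a small $c$ ensures that $s'\ge2l$, that $d$ is large, and that $n\le d^\alpha$. Let $U$ be a $(k-1)$-blind proper subspace. After a rotation, it is spanned by the first $j<K$ coordinate vectors.

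Choose a prime $q$ between $d^{1/2}/2$ and $d^{1/2}$, so that $s'\le q$ and $Ks'q\le d$. Each polynomial of degree at most $l$ over $\mathbb{F}_q$ has a graph in $\{1,\ldots,s'\}\times\mathbb{F}_q$. Let $b\in\RR^{s'q}$ be the indicator of this graph, scaled to unit length. There are $q^{l+1}$ such vectors, and distinct ones satisfy $0\le b^\T b'\le l/s'\le1/2$.

Take $K$ disjoint groups of $s'q$ covariates. Let the $i$th column of $B$ be a fixed coordinate vector of group $i$ if $i\le j$, and a copy of $b$ in group $i$ if $i>j$. We draw $b$ uniformly. Distinct choices give subspaces at distance at least $(3/2)^{1/2}>1$.

We allow queries to depend on $(y,R_0,\xi_0)$. Put $z=B^\T\xi_0$. The law of $Z=(y,R_0,z_U)$ does not depend on $b$. Define a reference law, with expectation $E_0$, under which $Z$ has this law and the remaining coordinates of $\xi_0$ are standard normal and independent of $Z$. The likelihood ratio for $b$ is
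\[
L_b=p_{R_0z}(y)\big/E_{z'}\{p_{R_0(z_U+z_\perp')}(y)\},
\]
where $z'$ is an independent copy of $z$. By Jensen's inequality and \eqref{eq:chi}, $E_0(L_b^2)\le\chi$. Expanding $L_b$ in the orthonormal Hermite polynomials of $z_\perp$ gives
\[
E_0\{(L_b-1)(L_{b'}-1)\}=\Lambda(b^\T b'),\qquad\Lambda(\gamma)=\sum_{i\ge1}\lambda_i^2\gamma^i,\qquad\Lambda(1)\le\chi .
\]
Here $\lambda_i^2$ is the sum of $E[E\{h(z_\perp)\mid Z\}^2]$ over the orthonormal Hermite polynomials $h$ of degree $i$. We show that $n$ is insufficient whenever
\begin{equation}\label{eq:sq}
4n\Lambda(l/s')\le1 .
\end{equation}
Blindness gives $\lambda_i=0$ for $i<k$, so $\Lambda(\gamma)\le\chi\gamma^k$, and \eqref{eq:sq} holds when $c$ is small.

Answer a query $\varphi$ with $p_0=E_0(\varphi)$ when this is admissible, and with the true mean $p_b$ otherwise. Put $\Delta_b=p_b-p_0$. If $p_0$ is inadmissible, then $|\Delta_b|>1/n$ and $n\Delta_b^2>p_b(1-p_b)$, so
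\[
\mathrm{var}_0(\varphi)\le p_0(1-p_0)\le p_b(1-p_b)+|\Delta_b|\le2n\Delta_b^2 .
\]
Suppose that this happens for $M\ge1$ values of $b$. Then $\mathrm{var}_0(\varphi)>0$. Summing over these values and using the Cauchy--Schwarz inequality,
\[
\frac{M^2\mathrm{var}_0(\varphi)}{2n}\le\Bigl[E_0\Bigl\{(\varphi-p_0)\sum_b\mathrm{sign}(\Delta_b)(L_b-1)\Bigr\}\Bigr]^2\le\mathrm{var}_0(\varphi)\{M\chi+M^2\Lambda(l/s')\}.
\]
By \eqref{eq:sq}, $M\le4n\chi$.

Fix the random bits of the algorithm and run it with the answers $p_0$. This is the actual run for all but at most $4n\chi d^\alpha$ values of $b$, and its output is within $1/2$ of at most one of the subspaces. The probability of success is therefore at most $(4\chi d^{2\alpha}+1)(d/4)^{-2\alpha-3/2}\le1/d$. \qed

\subsection{Proof of parts (b) and (c)}

For (b), we adapt the level set construction of Damian et al.\ (2024). Let $\phi$ be the standard normal density. Let $\gamma(t)$ be the vector with entries $\He_i(t/r)\phi(t/r)$, for $1\le i\le k$ and $r$ in the support of $\mu$. Then $\int\gamma(t)\,dt=0$. Let $\mathcal{E}$ be the linear span of $\{\gamma(t):t\in\RR\}$.

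The convex cone generated by these vectors is all of $\mathcal{E}$. Otherwise, some non-zero linear functional on $\mathcal{E}$ would be non-negative at every $\gamma(t)$. Being continuous in $t$ with integral zero, it would vanish at every $\gamma(t)$, which is impossible. Now take finitely many $\gamma(t)$ that span $\mathcal{E}$, and write the negative of their sum as an element of the cone. This gives distinct points $t_1,\ldots,t_M$ and positive numbers $c_1,\ldots,c_M$ such that the $\gamma(t_i)$ span $\mathcal{E}$ and $\sum_ic_i\gamma(t_i)=0$.

Define the smooth map $\Xi:\RR^M\to\mathcal{E}$ by
\[
\Xi(a)=\sum_{i=1}^M\int_{t_i-a_i}^{t_i+a_i}\gamma(t)\,dt .
\]
Its derivative at zero is surjective, and $(c_1,\ldots,c_M)$ lies in the kernel. By the implicit function theorem, there is a smooth curve $a(u)$ with $a(0)=0$, $a_i'(0)=c_i$ and $\Xi\{a(u)\}=0$. Choose $u_0>0$ so small that each $a_i'$ is positive on $[0,u_0]$ and the intervals $[t_i-a_i(u_0),t_i+a_i(u_0)]$ are disjoint.

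Let $f_0:[0,u_0]\to[0,1]$ be smooth, equal to one near $0$ and to zero near $u_0$. Set $f\{t_i\pm a_i(u)\}=f_0(u)$, and $f=0$ outside the intervals. Then $f$ is smooth, non-constant and compactly supported. For every bounded measurable $g$,
\[
\int g\{f(t)\}\gamma(t)\,dt=\int[g\{f(t)\}-g(0)]\gamma(t)\,dt=\int_0^{u_0}[g\{f_0(u)\}-g(0)]\frac{d}{du}\Xi\{a(u)\}\,du=0 .
\]
Thus $E\{\He_i(z)\mid f(Rz),R\}=0$ for $1\le i\le k$. Adding independent noise preserves this, so $\{0\}$ is $k$-blind.

For (c), let $\mathrm{pr}(y=1\mid t)=1/2+c\,\mathrm{Re}\{(t_1+\mathrm{i}t_2)^k\}\exp(-\|t\|^2)$, with $c>0$ so small that this lies in $[1/4,3/4]$. Then \eqref{eq:chi} holds. The regression is minimal, because it is not constant and tends to $1/2$ at infinity. On each circle about the origin, the second term is a multiple of $\cos(k\vartheta)$, where $\vartheta$ is the angle. It is therefore orthogonal to every polynomial of degree less than $k$, and $\{0\}$ is $(k-1)$-blind for every $\mu$. \qed

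\section{Proof of Theorem~\ref{thm:t}}

Write $V=R_0^2$. Since $\min(|V-1|,1)\le2|V^{-1}-1|$ and $V^{-1}\sim\chi^2_\nu/\nu$, for each integer $m\ge0$ we have
\begin{equation}\label{eq:V}
E\{\min(|V-1|,1)^{2m}\}\le C\nu^{-m}.
\end{equation}
Let $F$ be bounded, and suppose that the functions in \eqref{eq:heat} satisfy $G_{i+2j}(1)=0$ for $0\le j<m$. Apply Taylor's theorem and \eqref{eq:heat} when $|v-1|\le1/2$, and the boundedness of $v^{i/2}G_i(v)$ otherwise. This gives
\begin{equation}\label{eq:taylor}
|v^{i/2}G_i(v)|\le C\|F\|_\infty\min(|v-1|,1)^m,\qquad
\lim_{v\to1}\frac{v^{i/2}G_i(v)}{(v-1)^m}=\frac{G_{i+2m}(1)}{2^mm!},
\end{equation}
where $C$ depends only on $i$ and $m$.

\emph{Part (a).} Let $\ell$ attain the minimum in $n^*$, and put $m=(k_\ell-\ell)/2$. Let $g(y)$ be the sign of $E\{\He_{k_\ell}(z)\mid f(z)+\epsilon=y\}$, and put $F(t)=E[g\{f(t)+\epsilon\}]$. Then \eqref{eq:taylor} holds with $i=\ell$, and $G_{k_\ell}(1)>0$. Define the $\nu^{1/2}$-weight
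\[
\psi(y,r)=(m+1)^{-1}g(y)\tanh^m(\nu^{1/2}\log r).
\]
The estimator runs Steps 2(a) and 2(b) of round zero with this single weight, and returns $\mathrm{span}(\hat\theta)$.

Let $z_0=B^\T\Sigma^{1/2}\xi_0$. As $\nu\to\infty$, $\nu^{1/2}(V-1)$ converges in distribution to $Z\sim N(0,2)$. By \eqref{eq:V} and \eqref{eq:taylor}, which also give uniform integrability,
\[
\nu^{m/2}E\{\psi(y,R_0)\He_\ell(z_0)\}\to\frac{G_{k_\ell}(1)}{2^m(m+1)!}\,E\{Z^m\tanh^m(Z/2)\}>0 .
\]
Replacing $(R_0,z_0)$ by $(R,B^\T w)=(R_0\|\xi_0\|/d^{1/2},\,z_0d^{1/2}/\|\xi_0\|)$ changes the expectation by at most $C(\nu/d)^{1/2}\le Cn^{-1/2}$. For large $\nu_0$ and $C_4$, it follows that $\|\theta_\psi\|\ge c'\nu^{-m/2}$ if $\ell=1$, and $\|\Theta_\psi\|_\spn\ge c'\nu^{-m/2}$ if $\ell=2$, for a constant $c'>0$.

Apply Lemma~\ref{lem:err}(i) with $H=\nu^{1/2}$ and, if $\ell=2$, apply \eqref{eq:power} with $\delta=c'\nu^{-m/2}$. Since $n\ge C_4s^\ell\nu^m\log d$, the selected solution has norm at least a multiple of $\nu^{-m/2}$. It is within $C(s\log d/n)^{1/2}$ of its target, which lies in $\cV$. Hence $D(\cV,\hat\cV)\le C(s\nu^m\log d/n)^{1/2}\le C(n^*\log d/n)^{1/2}$.

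\emph{Part (b).} Use the construction of Appendix~\ref{app:sq} with $U=\{0\}$ and $k=\min(k_1,k_2)$, noting that $n^*\le s^k$. It suffices to check \eqref{eq:sq}. For fixed $y$, take $F(t)=p_t(y)$ in \eqref{eq:heat}, and write $G_i(v;y)$ for the resulting functions. Then
\[
\lambda_i^2=\frac1{i!}\,E\int\frac{V^iG_i(V;y)^2}{G_0(V;y)}\,dy .
\]
We have $G_0(V;y)\ge\inf_tp_t(y)$. Moreover, $\int\{\sup_tp_t(y)\}^2/\inf_tp_t(y)\,dy$ is finite, because $f$ is bounded and the noise is normal.

Let $i<k_\ell$ have the same parity as $\ell$. If $k_\ell$ is finite, \eqref{eq:V} and \eqref{eq:taylor} with $m=(k_\ell-i)/2$ give $\lambda_i^2\le C\nu^{-(k_\ell-i)/2}$. If $k_\ell$ is infinite, then for almost every $y$ all derivatives of the analytic function $G_i(\cdot\,;y)$ vanish at one, so $\lambda_i=0$. Since $\nu\le s^2$,
\[
\Lambda(l/s)\le C\sum_{\ell:\,k_\ell<\infty}\ \sum_{i=\ell,\ell+2,\ldots,k_\ell}\nu^{-(k_\ell-i)/2}s^{-i}\le C'/n^* .
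\]
Thus \eqref{eq:sq} holds for $n\le cn^*$ when $c$ is small. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.
\item Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. \emph{Proc. COLT}.
\item Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2025). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. \emph{Proc. ICLR}; arXiv:2606.15219.
\item Cook, R. D. (1994). On the interpretation of regression plots. \emph{J. Am. Statist. Assoc.} 89.
\item Cook, R. D. and Weisberg, S. (1991). Comment on Li (1991). \emph{J. Am. Statist. Assoc.} 86.
\item Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. \emph{Proc. COLT}.
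\item Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{Proc. COLT}.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. \emph{Proc. NeurIPS}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.
\item Eaton, M. L. (1986). A characterization of spherical distributions. \emph{J. Mult. Anal.} 20.
\item Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.
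\item Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.} 45.
\item Joshi, N., Koubbi, H., Misiakiewicz, T. and Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.
\item Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
\item Li, B. and Wang, S. (2007). On directional regression for dimension reduction. \emph{J. Am. Statist. Assoc.} 102.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Am. Statist. Assoc.} 86.
\item Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Am. Statist. Assoc.} 87.
\item Lin, Q., Zhao, Z. and Liu, J. S. (2019). Sparse sliced inverse regression via lasso. \emph{J. Am. Statist. Assoc.} 114.
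\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Prob. Theory Rel. Fields} 166.
\item Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. \emph{Ann. Statist.} 48.
\item Tan, K. M., Wang, Z., Zhang, T., Liu, H. and Cook, R. D. (2018). A convex formulation for high-dimensional sparse sliced inverse regression. \emph{Biometrika} 105.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. \emph{Ann. Statist.} 35.
\item Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.
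\item Zeng, J., Mai, Q. and Zhang, X. (2024). Subspace estimation with automatic dimension and variable selection in sufficient dimension reduction. \emph{J. Am. Statist. Assoc.} 119.
\item Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. \emph{Biometrika} 101.
\end{list}

\end{document}
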